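\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\fro}[1]{\|#1\|_{\mathsf F}}
\newcommand{\ip}[1]{\langle #1\rangle}
\def\h{\mathsf H}\def\T{\mathsf T}\def\C{\mathbb C}\def\E{\mathbb E}
\def\cA{\mathcal A}\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cI{\mathcal I}
\def\cK{\mathcal K}\def\cM{\mathcal M}\def\cO{\mathcal O}\def\cP{\mathcal P}\def\cR{\mathcal R}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Short Convergence Proof for Blind Super-resolution\\ via Projected Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

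\begin{abstract}
Blind super-resolution can be solved by PGD-VHL, a projected gradient method of Mao and Chen that acts on the factors of a vectorized Hankel matrix. We give a short, self-contained proof of its linear convergence. The objective is treated as the squared residual of a single quadratic equation, and one elementary inequality controls both the initialization and the iterations. The proof also saves a logarithmic factor in the sample complexity and gives an iteration count linear in the condition number.
\end{abstract}

\section{Introduction}

In blind super-resolution, a few point sources must be located from low-frequency samples, although the point spread functions that blur them are unknown. When these functions lie in a known subspace, the samples are linear in a matrix whose vectorized Hankel lift has low rank \cite{vhl}.

Mao and Chen \cite{conf} proposed PGD-VHL for recovering the factors of this lift and announced that it converges linearly. Their proof appeared in \cite{full}, with a weaker contraction factor and a reweighted data term. As in \cite{cai}, it combines an initialization bound with local curvature and smoothness estimates. Li, Cui and Zhang \cite{lcz} and Chen \cite{chen} later analyzed different algorithms, which use neither projection nor balancing. They split the loss into its expectation and a fluctuation and establish Polyak--\L ojasiewicz, smoothness and perturbation bounds. We use an observation of \cite{lcz}: the iterates need not be incoherent, because a norm bound on the sensing operator and near isometry on one tangent space suffice.

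In this paper we do not split the loss. Its three terms together form the squared residual of one quadratic equation, so a gradient step is a nonlinear Landweber step. The monotonicity argument of Hanke, Neubauer and Scherzer \cite{hns} then reduces the local analysis to comparing the linear and quadratic parts of the residual. The linear part is bounded below by a sum-of-squares identity (Lemma~\ref{lem:key}). The same identity, used at a different point, handles the initialization, so no perturbation theorem for factors, such as those of \cite{tu}, is needed. Beyond linear algebra, the proof uses only the matrix Bernstein inequality.

Section~\ref{sec:alg} recalls the model and the algorithm. The theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}, and Section~\ref{sec:concl} gives closing comments. The appendix shows that the reweighting made in \cite{full} is necessary.

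\section{Algorithm}\label{sec:alg}

\subsection{Problem formulation}

Consider $r$ sources with locations $\tau_k$ and amplitudes $\alpha_k$. The $n\ge2$ Fourier samples of the $k$-th point spread function form a vector $Bh_k$, where $B\in\C^{n\times s}$ is known. Let $b_0,\dots,b_{n-1}$ be the columns of $B^\h$. The measurements are
\[
y_j=b_j^\h x_j,\qquad x_j=\sum_{k=1}^r\alpha_ke^{-2\pi\imath\tau_kj}h_k,\qquad j=0,\dots,n-1 .
\]
We write $y=\cA(X^\natural)$, where $X^\natural=[x_0\ \cdots\ x_{n-1}]\in\C^{s\times n}$ is the matrix to be recovered. Throughout, $\ip{W,W'}=\tr(W^\h W')$, and $\|\cdot\|$ is the Euclidean or operator norm.

Let $n_1=\lfloor n/2\rfloor$ and $n_2=n+1-n_1$. Let $H_j$ be the $n_1\times n_2$ matrix with ones at the positions $(\ell,k)$ with $\ell+k=j$ and zeros elsewhere, where indices start at zero. Let $w_j$ be its number of ones and put $D=\diag(\sqrt{w_j})$. The vectorized Hankel lift and its isometric normalization are
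\[
\cH(X)=\sum_jH_j\otimes(Xe_j)\in\C^{sn_1\times n_2},\qquad \cG(X)=\cH(XD^{-1}).
\]
The matrix $Z=\cH(X^\natural)$ has rank $r$. We denote its compact singular value decomposition by $U\Sigma V^\h$, its singular values by $\sigma_1\ge\dots\ge\sigma_r>0$, and its condition number by $\kappa=\sigma_1/\sigma_r$.

\begin{assumption}\label{as:1}
The consecutive $s\times r$ blocks $U_\ell$ of $U$ and the columns $v_k$ of $V^\h$ satisfy
\[
\fro{U_\ell}^2\le\frac{\mu_1r}{n},\qquad \|v_k\|^2\le\frac{\mu_1r}{n}.
\]
\end{assumption}

For $M=\left[\begin{smallmatrix}L\\R\end{smallmatrix}\right]$ with $L\in\C^{sn_1\times r}$ and $R\in\C^{n_2\times r}$, the objective of PGD-VHL is
\begin{equation}\label{eq:f}
f(M)=\frac12\|Dy-\cA\cG^*(LR^\h)\|^2+\frac12\fro{(\cI-\cG\cG^*)(LR^\h)}^2+\frac1{16}\fro{L^\h L-R^\h R}^2 .
\end{equation}
Given parameters $\mu$ and $\sigma$, it is minimized over the closed convex set $\cM$ on which every $s\times r$ block of $L$ and every row of $R$ has squared Frobenius norm at most $\mu r\sigma/n$. The target and the error measure are
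\[
M^\natural=\begin{bmatrix}U\Sigma^{1/2}\\V\Sigma^{1/2}\end{bmatrix},\qquad
\dist(M,M^\natural)=\min_{Q\text{ unitary}}\fro{M-M^\natural Q}.
\]

\begin{remark}\label{rem:weights}
These are the definitions of the full version \cite{full}, which corrects \cite{conf} in two places. The announcement \cite{conf} prints $Q^\T$ for $Q^\h$ in the condition on $Q$. It also omits the factor $D$ from the data residual $D(y-\cA\cH^\dagger(LR^\h))=Dy-\cA\cG^*(LR^\h)$. Without this factor the announced rate is false; see the appendix.
\end{remark}

\subsection{Projected gradient descent method}

In Algorithm~\ref{alg}, $\cP_r$ is the rank-$r$ truncated singular value decomposition and $\cP_\cM$ is the Euclidean projection onto $\cM$. The gradient is normalized as in \cite{conf,full}: the derivative of $f$ at $M$ in the direction $\Gamma$ is $\Re\ip{\nabla f(M),\Gamma}$.

\begin{algorithm}[h]
\caption{PGD-VHL \cite{conf,full}}\label{alg}
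\begin{algorithmic}
\State $\widehat Z=\widehat U_0\widehat\Sigma_0\widehat V_0^\h=\cP_r\cH\cA^*(y)$
\State $\widehat M=\begin{bmatrix}\widehat U_0\\ \widehat V_0\end{bmatrix}\widehat\Sigma_0^{1/2},\qquad M_0=\cP_\cM(\widehat M)$
\For{$t=0,1,2,\dots$}
\State $M_{t+1}=\cP_\cM(M_t-\eta\nabla f(M_t))$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:main}

The signal is fixed, and the subspace follows the random model of \cite{conf}.

\begin{assumption}\label{as:2}
The vectors $b_j$ are independent and identically distributed, with $\E\, b_jb_j^\h=I_s$ and $\max_\ell|b_j[\ell]|^2\le\mu_0$.
\end{assumption}

Note that $\mu_0\ge1$ because $\E|b_j[\ell]|^2=1$, and $\mu_1\ge1$ because $\sum_k\|v_k\|^2=r$.

\begin{theorem}\label{thm}
Let $0<\varepsilon\le1/3$, $\mu\ge\mu_1$ and $\sigma=\sigma_1(\widehat\Sigma_0)/(1-\varepsilon)$. Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold and that
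\begin{equation}\label{eq:n}
n\ge c_0\,\varepsilon^{-2}\mu_0^2\mu_1s^2r^2\kappa^2\log(sn),\qquad c_0=4\cdot10^4 .
\end{equation}
Then, with probability at least $1-3(sn)^{-2}$, we have $\sigma_1\le\sigma\le2\sigma_1$, and for every $0<\eta\le1/(15\sigma_1)$ the iterates of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:rate}
\dist^2(M_t,M^\natural)\le(1-\eta\sigma_r)^t\,\frac{\varepsilon^2\sigma_r}{\mu_0s}\qquad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

\begin{remark}
With the corrections in Remark~\ref{rem:weights}, this contains \cite[Theorem 3.1]{conf}. That theorem asserts \eqref{eq:rate} with $\mu\log^2(sn)$ in place of $\mu_1\log(sn)$ in \eqref{eq:n}, and for
\[
\eta\le\frac{\sigma_r}{4500(\mu_0\mu sr)^2\sigma^2},
\]
which is at most $1/(4500\sigma_1)$ once $\sigma\ge\sigma_1$. It also contains \cite[Theorem 4.1]{full}, whose contraction factor is $1-\eta\sigma_r/72$.
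\end{remark}

\begin{remark}
The computable step size $\eta=1/(15\sigma)$ gives a contraction factor of at most $1-1/(30\kappa)$. The bound \eqref{eq:rate} therefore shrinks by a factor $\epsilon$ in $\cO(\kappa\log(1/\epsilon))$ iterations, compared with $\cO((\mu_0\mu sr\kappa)^2\log(1/\epsilon))$ in \cite{conf,full}. This confirms the suggestion in \cite[Remark 2]{lcz} that the latter count is not sharp.
\end{remark}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

Set
\[
\nu=\mu_0s\ge1,\qquad \delta=\frac{\varepsilon}{40\kappa\sqrt{\nu r}}\le\frac1{120},\qquad
\cK=\cG\cA^*\cA\cG^*+(\cI-\cG\cG^*).
\]
The two summands of $\cK$ act on orthogonal subspaces, and $\|\cA\|^2=\max_j\|b_j\|^2\le\nu$. Hence $0\preceq\cK\preceq\nu\cI$. Let $\cP_T$ be the orthogonal projection onto the space $T$ of $sn_1\times n_2$ matrices of the form $UA+A'V^\h$.

\subsection{Concentration}

Randomness enters only through the next lemma. Estimates of the first kind appear in \cite{full} and of the second kind in \cite{vhl}; for the second we follow the standard argument of \cite{recht}.

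\begin{lemma}\label{lem:prob}
With probability at least $1-3(sn)^{-2}$,
\begin{equation}\label{eq:event}
\|\cH\cA^*(y)-Z\|\le\delta\sigma_1\qquad\text{and}\qquad\|\cP_T(\cK-\cI)\cP_T\|\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho=2\nu\mu_1r/n$. We use the matrix Bernstein inequality \cite[Theorem 1.6]{tropp} in the following form. If $Y_j$ are independent centered $m_1\times m_2$ matrices with
\begin{equation}\label{eq:bern}
\|Y_j\|\le\rho,\qquad \Big\|\sum_j\E Y_jY_j^\h\Big\|\le\rho,\qquad \Big\|\sum_j\E Y_j^\h Y_j\Big\|\le\rho,
\end{equation}
then, for $\delta\le1$, $\|\sum_jY_j\|>\delta$ has probability at most $(m_1+m_2)e^{-\delta^2/(3\rho)}$. By \eqref{eq:n}, $\delta^2/(3\rho)\ge4\log(sn)$. In the two applications below, $m_1+m_2$ is at most $(sn)^2$ and $2(sn)^2$ respectively, so it suffices to check \eqref{eq:bern}.

For the first estimate, take $Y_j=\sigma_1^{-1}H_j\otimes(E_jx_j)$ with $E_j=b_jb_j^\h-I_s$. These sum to $(\cH\cA^*(y)-Z)/\sigma_1$. We have $\|H_j\|=1$, $\|E_j\|\le\nu$ and $\E E_j^2\preceq\E\|b_j\|^2b_jb_j^\h\preceq\nu I_s$. Moreover $x_{\ell+k}=U_\ell\Sigma v_k$, and every $x_j$ occurs in the first block row or the last column of $Z$. Thus
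\[
\|x_j\|\le\frac{\mu_1r\sigma_1}{n},\qquad
\sum_j\|x_j\|^2\le\fro{U_0\Sigma V^\h}^2+\|U\Sigma v_{n_2-1}\|^2\le\frac{2\mu_1r\sigma_1^2}{n}.
\]
So $\|Y_j\|\le\rho$ and $\sum_j\E\|Y_j\|^2\le\rho$, which gives \eqref{eq:bern}.

For the second estimate, let $G_j=w_j^{-1/2}H_j\otimes b_j$, so that $\cG\cA^*\cA\cG^*=\sum_jG_j\ip{G_j,\cdot}$. Then
\[
\fro{\cP_TG_j}^2\le\fro{U^\h G_j}^2+\fro{G_jV}^2
=\frac1{w_j}\sum_{\ell+k=j}\big(\|U_\ell^\h b_j\|^2+\|b_j\|^2\|v_k\|^2\big)\le\rho .
\]
Hence the operators $\cR_j=\cP_TG_j\ip{\cP_TG_j,\cdot}$ satisfy $0\preceq\cR_j\preceq\rho\cI$. Also $\sum_j\E\cR_j=\cP_T\cG\cG^*\cP_T\preceq\cI$. The self-adjoint operators $Y_j=\cR_j-\E\cR_j$ therefore sum to $\cP_T(\cK-\cI)\cP_T$ and satisfy $\|Y_j\|\le\rho$ and $\sum_j\E Y_j^2\preceq\sum_j\E\cR_j^2\preceq\rho\cI$.
\end{proof}

\subsection{The quadratic map}

For $N\in\C^{(sn_1+n_2)\times r}$, write $N_L$ and $N_R$ for its upper and lower parts. With $S=\diag(I_{sn_1},-I_{n_2})$, define
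\[
\Phi(N)=\big(N_LN_R^\h,\ N^\h SN\big),\qquad
\Psi(N,\Delta)=\big(\Delta_LN_R^\h+N_L\Delta_R^\h,\ N^\h S\Delta+\Delta^\h SN\big).
\]
The map $\Psi$ is symmetric and real bilinear, and
\begin{equation}\label{eq:taylor}
\Phi(N+\Delta)=\Phi(N)+\Psi(N,\Delta)+\Phi(\Delta),\qquad\Psi(\Delta,\Delta)=2\Phi(\Delta).
\end{equation}
On pairs of matrices we use the seminorm
\[
\|(W,C)\|_\cK^2=\ip{W,\cK W}+\tfrac18\fro C^2
\]
and its real bilinear form $\ip{\cdot,\cdot}_\cK$. Replacing $\cK$ by $\cI$ defines $\|\cdot\|_\cI$, and $\|\cdot\|_\cK\le\sqrt\nu\,\|\cdot\|_\cI$. Since $Dy=\cA\cG^*(Z)$, $\cG\cG^*(Z)=Z$ and $\Phi(M^\natural)=(Z,0)$, the objective \eqref{eq:f} is exactly
\begin{equation}\label{eq:ls}
f(M)=\tfrac12\|\Phi(M)-\Phi(M^\natural)\|_\cK^2 .
\end{equation}
The two components of $\Psi(N,\Delta)$ have Frobenius norms at most $\sqrt2\|N\|\fro\Delta$ and $2\|N\|\fro\Delta$, so
\begin{equation}\label{eq:upper}
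\|\Psi(N,\Delta)\|_\cI\le2\|N\|\fro\Delta .
\end{equation}
The next lemma is the corresponding lower bound. It rests on the cancellation of a cross term by the balancing penalty, familiar from \cite{tu,zl}. We state it for an arbitrary $N$ so that it can be used twice.

\begin{lemma}\label{lem:key}
If $N^\h\Delta$ is Hermitian, then
\[
2\|\Psi(N,\Delta)\|_\cI^2\ge\ip{N^\h N,\Delta^\h\Delta}-\ip{N^\h SN,\Delta^\h S\Delta}.
\]
\end{lemma}

\begin{proof}
Let $P=N_L^\h\Delta_L$, $P'=N_R^\h\Delta_R$ and $C=P-P'=N^\h S\Delta$. Expanding the square gives
\[
\|\Psi(N,\Delta)\|_\cI^2=\fro{\Delta_LN_R^\h}^2+\fro{N_L\Delta_R^\h}^2+2\Re\tr(PP')+\tfrac18\fro{C+C^\h}^2 .
\]
The first two terms equal $\ip{N_R^\h N_R,\Delta_L^\h\Delta_L}+\ip{N_L^\h N_L,\Delta_R^\h\Delta_R}$, which is half of the claimed lower bound. Since $P+P'=N^\h\Delta$ is Hermitian,
\[
4\tr(PP')=\fro{N^\h\Delta}^2-\tr(C^2),\qquad 4\Re\tr(C^2)=\fro{C+C^\h}^2-\fro{C-C^\h}^2 .
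\]
The last two terms therefore add up to $\frac12\fro{N^\h\Delta}^2+\frac18\fro{C-C^\h}^2\ge0$.
\end{proof}

The minimum defining $\dist(M,M^\natural)$ is attained at a unitary polar factor $Q$ of $(M^\natural)^\h M$. We call $N=M^\natural Q$ the \emph{solution aligned with} $M$. It satisfies
\begin{equation}\label{eq:align}
N^\h M=M^\h N\succeq0,\qquad\Phi(N)=(Z,0),\qquad2\sigma_rI_r\preceq N^\h N\preceq2\sigma_1I_r .
\end{equation}

\subsection{One gradient step}

\begin{lemma}\label{lem:step}
Suppose that \eqref{eq:event} holds, $\dist^2(M,M^\natural)\le\sigma_r/(400\nu)$ and $0<\eta\le1/(15\sigma_1)$. Then
\[
\dist^2(M-\eta\nabla f(M),M^\natural)\le(1-\eta\sigma_r)\dist^2(M,M^\natural).
\]
\end{lemma}

\begin{proof}
Let $N$ be the solution aligned with $M$. Put $\Delta=M-N$ and $d=\fro\Delta$, so that $\sqrt\nu\,d\le0.05\sqrt{\sigma_r}$. By \eqref{eq:taylor} and \eqref{eq:ls}, the residual $F=\Phi(M)-\Phi(N)$ satisfies
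\[
F=\Psi(N,\Delta)+\Phi(\Delta),\qquad \Re\ip{\nabla f(M),\Gamma}=\ip{F,\Psi(M,\Gamma)}_\cK\quad\text{for all }\Gamma .
\]
The first component of $\Psi(N,\Gamma)$ always lies in $T$. By \eqref{eq:event}, $\|\Psi(N,\Gamma)\|_\cK^2$ is therefore between $1-\delta$ and $1+\delta$ times $\|\Psi(N,\Gamma)\|_\cI^2$.

By \eqref{eq:align}, $N^\h\Delta$ is Hermitian and $N^\h SN=0$, so Lemma~\ref{lem:key} gives $\|\Psi(N,\Delta)\|_\cI^2\ge\sigma_rd^2$. Together with \eqref{eq:upper}, this yields
\[
\|\Psi(N,\Delta)\|_\cK\ge0.95\sqrt{\sigma_r}\,d,\qquad\|\Phi(\Delta)\|_\cK\le\sqrt\nu\,d^2\le0.05\sqrt{\sigma_r}\,d .
\]
Hence $\|F\|_\cK\ge0.9\sqrt{\sigma_r}\,d$ and $\|\Phi(\Delta)\|_\cK\le\frac1{18}\|F\|_\cK$. The latter is the tangential cone condition of \cite{hns}. Since $\Psi(M,\Delta)=F+\Phi(\Delta)$, it implies
\[
\Re\ip{\nabla f(M),\Delta}=\ip{F,F+\Phi(\Delta)}_\cK\ge\tfrac{17}{18}\|F\|_\cK^2 .
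\]
Next, for $\fro\Gamma=1$, the bound \eqref{eq:upper} gives
\[
\|\Psi(M,\Gamma)\|_\cK\le\|\Psi(N,\Gamma)\|_\cK+\|\Psi(\Delta,\Gamma)\|_\cK\le2\sqrt{2(1+\delta)\sigma_1}+2\sqrt\nu\,d\le3\sqrt{\sigma_1},
\]
so $\fro{\nabla f(M)}\le3\sqrt{\sigma_1}\|F\|_\cK$. Therefore
\[
\fro{M-\eta\nabla f(M)-N}^2\le d^2-\eta\big(\tfrac{17}9-9\eta\sigma_1\big)\|F\|_\cK^2\le(1-\eta\sigma_r)d^2,
\]
because $0.81\,(\frac{17}9-\frac35)>1$.
\end{proof}

\subsection{Initialization and induction}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemma~\ref{lem:prob} we may assume \eqref{eq:event}. Then $|\sigma_1(\widehat\Sigma_0)-\sigma_1|\le\delta\sigma_1\le\varepsilon\sigma_1$, so $\sigma_1\le\sigma\le2\sigma_1$. By Assumption~\ref{as:1}, the convex set $\cM$ thus contains $M^\natural Q$ for every unitary $Q$. Consequently $\cP_\cM$ does not increase $\dist(\cdot,M^\natural)$.

Let $N$ be the solution aligned with $\widehat M$, and put $N'=\widehat M+N$ and $\Delta=\widehat M-N$. From \eqref{eq:align} and $\Phi(\widehat M)=(\widehat Z,0)$ we see that $(N')^\h\Delta=\widehat M^\h\widehat M-N^\h N$ is Hermitian and that
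\[
(N')^\h N'\succeq N^\h N\succeq2\sigma_rI_r,\qquad (N')^\h SN'=-\Delta^\h S\Delta .
\]
Also $\Psi(N',\Delta)=2\Phi(\widehat M)-2\Phi(N)=2(\widehat Z-Z,0)$. Lemma~\ref{lem:key}, applied to $N'$ and $\Delta$, now reads
\[
8\fro{\widehat Z-Z}^2\ge2\sigma_r\fro\Delta^2+\fro{\Delta^\h S\Delta}^2 .
\]
The matrix $\widehat Z-Z$ has rank at most $2r$. Its operator norm is at most $2\delta\sigma_1$, since $\widehat Z$ is at least as close to $\cH\cA^*(y)$ in that norm as $Z$ is. Hence
\[
\dist^2(M_0,M^\natural)\le\fro\Delta^2\le\frac{4}{\sigma_r}\cdot2r(2\delta\sigma_1)^2=\frac{\varepsilon^2\sigma_r}{50\nu}\le\frac{\sigma_r}{400\nu}.
\]
By induction, Lemma~\ref{lem:step} applies to every $M_t$ and gives $\dist^2(M_{t+1},M^\natural)\le(1-\eta\sigma_r)\dist^2(M_t,M^\natural)$. This proves \eqref{eq:rate}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The linear convergence of PGD-VHL follows from the matrix Bernstein inequality, one inequality for a quadratic map, and the Landweber monotonicity argument. The sample complexity remains quadratic in $s$ and $r$, so the gap to the linear scaling observed numerically in \cite{conf} is not closed here.

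\appendix
\section{The weights cannot be omitted}

This appendix justifies Remark~\ref{rem:weights} and is not used in the proof of Theorem~\ref{thm}. Let $\tilde f$ be the objective printed in \cite{conf}, whose data term is $\frac12\|y-p\|^2$ with $p=D^{-1}\cA\cG^*(LR^\h)$. We show that if Algorithm~\ref{alg} is run on $\tilde f$, then \eqref{eq:rate} can fail for every $0<\eta\le1/(15\sigma_1)$, with probability bounded away from zero as $n\to\infty$.

Take $n$ even, $s=r=1$, $X^\natural=[1\ \cdots\ 1]$, and $b_j$ uniform on $\{0,\sqrt2\}$. The assumptions hold with $\mu_0=\mu_1=\mu=2$, and we have $\kappa=1$, $\sigma_1=\sqrt{n_1n_2}\sim n/2$ and $\fro{M^\natural}^2=2\sigma_1$. With $\varepsilon=n^{-1/3}$, the sample size condition of \cite{conf} holds for large $n$.

The entries of $\cH\cA^*(y)$ are $b_{\ell+k}^2\ge0$, so its row and column sums are sums of $n_2$ and $n_1$ consecutive terms $b_j^2$. The variables $b_j^2-1$ are independent signs. A Brownian motion $\beta$ satisfies $\max_{0\le u\le1/2}(\beta_{u+1/2}-\beta_u)<-2$ with positive probability. By Donsker's theorem, with probability bounded away from zero, all row and column sums therefore lie at least $\sqrt n$ below their means. On this event the Schur test gives
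\[
\fro{M_0}^2\le2\|\cH\cA^*(y)\|\le2\sqrt{(n_1-\sqrt n)(n_2-\sqrt n)}\le2\sigma_1-2\sqrt n .
\]
Here we used that $\cP_\cM$ does not increase the Frobenius norm, because $0\in\cM$.

Suppose that \eqref{eq:rate} holds. The function $\tilde f$ has the form \eqref{eq:ls} with an operator between $0$ and $2\cI$ in place of $\cK$. So \eqref{eq:upper} gives $\fro{\nabla\tilde f(M_t)}=\cO(\sigma_1\dist(M_t,M^\natural))=\cO(n^{7/6})$. The two penalty terms are nonnegative and homogeneous of degree four, so for every $M$,
\[
\Re\ip{\nabla\tilde f(M),M}\ge2\Re\ip{p-y,p}\ge-\tfrac12\|y\|^2\ge-n .
\]
Each step thus increases $\fro{M_t}^2$ by at most $2\eta n+\cO(\eta^2n^{7/3})=\cO(\eta n^{4/3})$. At $t=\lceil2\log n/(\eta\sigma_1)\rceil$ we get
\[
\fro{M_t}^2\le2\sigma_1-2\sqrt n+\cO(n^{1/3}\log n).
\]
But \eqref{eq:rate} gives $\dist^2(M_t,M^\natural)\le\sigma_1/n^2$ at this $t$, and hence $\fro{M_t}^2\ge2\sigma_1-\cO(1)$. For large $n$ this is a contradiction.

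\end{document}
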